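# Second-Order Conditional Rate-Distortion-Perception Trade-Off for Finite Memoryless Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative codecs aim at reconstructions that are close to the source and hard to distinguish from it. We study this trade-off for a finite-alphabet memoryless source, compressed at a positive rate by a stochastic encoder and decoder that share side information and rate-limited common randomness. The total variation between the laws of the source block and its reconstruction is bounded by a constant $\Pi\in[0,1]$, and nothing else is assumed about the output. We determine the least expected distortion at blocklength $n$ to within $O(\log n/n)$, and deduce the single-letter region and the exact $n^{-1/2}$ term. We also determine the excess-distortion probability on the $n^{-1/2}$ scale. Both second-order answers are coupling problems for two Gaussian vectors. Neither requires differentiability or a unique optimal test channel.

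## I. Introduction

Learned compression systems are judged by the realism of their output as well as by its distortion. Blau and Michaeli [1] modeled realism as a constraint on the distribution of the reconstruction. Niu, Gündüz, Bai, and Han [2] considered this constraint when both terminals observe side information and common randomness. They characterized the region for *empirical* perception, which compares types. For *strong* perception, which requires $d_{\rm TV}(P_{X^n},P_{Y^n})\le\Pi$, their converse assumes that the output and the side information are jointly i.i.d.

The strong constraint goes back to Matsumoto [3] and is best understood at $\Pi=0$. That case was solved without side information by Saldi, Linder, and Yüksel [4] and by Wagner [5]. The result closest to ours is due to Hamdi, Wagner, and Gündüz [6, Thm. 8]. They found the region at $\Pi=0$ with common side information, also for general source alphabets. Block-level results with a positive perception budget are available for tensorizable measures [7] and for the quadratic Wasserstein distance [8]. All these characterizations are first-order.

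Without a perceptual constraint, much finer results are known. They include the redundancy [9], the dispersion [10], [11], and the conditional dispersion [12]. Second-order results for problems with a Markov-constrained auxiliary variable, such as Wyner–Ziv coding, are recent [13]–[15]. There, a memoryless channel supplies the noise to which the central limit theorem is applied. In our problem the code designs the noise, and neither the source nor the output need be memoryless given the message.

For finite alphabets and positive communication rate, we remove the output assumption of [2] and treat every $\Pi$ and every common randomness rate. We obtain a finite-blocklength formula with error $O(\log n/n)$, and exact second-order asymptotics for both expected and excess distortion. To our knowledge, the second-order results are new even at $\Pi=0$ without side information.

## II. Problem Setup and Main Result

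Logarithms are natural, and $[t]=\{1,\dots,\lfloor t\rfloor\}$. The pairs $(X_i,Z_i)$ are i.i.d. with law $P$ on a finite set $\mathcal X\times\mathcal Z$, where every $z$ has positive probability. Let $Q$ be the law of $X_i$, and let $\mathcal S$ and $\mathcal Y$ be the supports of $P$ and $Q$. The letters $\tau$ and $\sigma$ denote distributions on $\mathcal S$ and $\mathcal Y$, respectively.

The distortion measure is $D:\mathcal X^2\to[0,d_{\max}]$, with $D(x^n,y^n)=\frac1n\sum_iD(x_i,y_i)$. Throughout, $R>0$, $0\le R_0<\infty$, and $0\le\Pi\le1$.

**Definition 1.** The common randomness $K$ is uniform on $\mathcal K=[e^{nR_0}]$ and independent of $(X^n,Z^n)$. A *code* consists of a stochastic encoder $(X^n,Z^n,K)\mapsto M\in[e^{nR}]$ and a stochastic decoder $(M,Z^n,K)\mapsto Y^n\in\mathcal X^n$. It is *admissible* if $d_{\rm TV}(Q^n,P_{Y^n})\le\Pi$. Optimizing over admissible codes, put
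$$\Delta^*(n)=\inf\mathbb E\,D(X^n,Y^n),\qquad s_n(d)=\sup\Pr\{D(X^n,Y^n)\le d\}.$$

**Definition 2.** Let $F_1(\tau,\sigma)$ be the minimum of $\mathbb E D(X,Y)$ over finite-valued $(X,Z,U,Y)$ such that
$$(X,Z)\sim\tau,\qquad Y\sim\sigma,\qquad X\perp Y\mid U,Z,$$
$$I(X;U|Z)\le R,\qquad I(Y;U,Z)-H(Z)\le R+R_0.$$
Let $F_0(\tau,\sigma)=F_0(\tau)$ be the minimum of $\mathbb E D(X,Y)$ over $\mathcal X$-valued $Y$, subject only to $(X,Z)\sim\tau$ and $I(X;Y|Z)\le R$. For $b\in\{0,1\}$, put $\Delta_b=F_b(P,Q)$ and
$$h_b(\xi,\xi')=\lim_{t\downarrow0}\frac{F_b(P+t\xi,Q+t\xi')-\Delta_b}{t},$$
where $\xi\in\mathbb R^{\mathcal S}$ and $\xi'\in\mathbb R^{\mathcal Y}$ each have zero sum.

These limits always exist, by Lemma 1 below. The value $\Delta_1$ is the perfect-realism distortion of [6], and $\Delta_0$ is the conditional distortion-rate function.

**Definition 3.** An *$n$-plan* is a random triple $(T,S,B)$ such that $T$ is distributed as the type of $(X^n,Z^n)$, $S$ is distributed as the type of $X^n$, and $B\in\{0,1\}$ has $\Pr\{B=0\}=\Pi$. A *Gaussian plan* is a triple $(G,G',B)$ with the same law of $B$ and
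$$G\sim\mathcal N(0,\operatorname{diag}P-PP^\top),\qquad G'\sim\mathcal N(0,\operatorname{diag}Q-QQ^\top).$$
In both cases only the three marginals are prescribed.

**Theorem 2.1.** *There is a constant $c$, depending only on $|\mathcal X|$ and $|\mathcal Z|$, such that for every $n\ge2$,*
$$\Big|\Delta^*(n)-\min_{n\text{-plans}}\mathbb E\,F_B(T,S)\Big|\le c\,d_{\max}\Big(1+\frac1R\Big)\frac{\log n}{n}.$$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, with $\varphi(\pm\infty)=0$.

**Theorem 2.2.** *As $n\to\infty$,*
$$\Delta^*(n)=(1-\Pi)\Delta_1+\Pi\Delta_0+\frac{L}{\sqrt n}+o\Big(\frac1{\sqrt n}\Big),\qquad L=\inf_{\text{Gaussian plans}}\mathbb E\,h_B(G,G').$$
*If the derivatives are linear, say $h_0=\langle\alpha_0,\xi\rangle$ and $h_1=\langle\alpha_1,\xi\rangle+\langle\alpha',\xi'\rangle$, then*
$$L=-\varphi\big(\Phi^{-1}(\Pi)\big)\Big(\sqrt{\operatorname{Var}_P(\alpha_1-\alpha_0)}+\sqrt{\operatorname{Var}_Q\alpha'}\Big).\tag{1}$$

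In particular, a tuple $(R,R_0,\Delta,\Pi)$ with $R>0$ is achievable with strong perception in the sense of [2] if and only if
$$\Delta\ge(1-\Pi)\Delta_1+\Pi\Delta_0.\tag{2}$$
The $\epsilon$-slack allowed in [2] does not matter. The right side of (2) is continuous in $\Pi$ and in $R$ (Lemma 1), and extra common randomness helps no more than the same amount of extra rate.

The excess-distortion probability depends on one more quantity.

**Definition 4.** Write $D=D(X,Y)$. Let $V_-$ and $V_+$ be the least and greatest values of
$$\mathbb E\Big[\big(D-\mathbb E[D|X,U,Z]-\mathbb E[D|Y,U,Z]+\mathbb E[D|U,Z]\big)^2\Big]$$
over the minimizers for $F_1(P,Q)$. Let $\Phi_v$ be the distribution function of $\mathcal N(0,v)$, so that $\Phi_0(t)=\mathbf 1\{t\ge0\}$. Put $\Psi_0=\Phi_0$, $\Psi_1=\max\{\Phi_{V_-},\Phi_{V_+}\}$, and
$$s(\ell_0,\ell_1)=\sup_{\text{Gaussian plans}}\mathbb E\,\Psi_B\big(\ell_B-h_B(G,G')\big).$$

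**Theorem 2.3.** *Fix $\eta>0$ and write $\ell_b=\sqrt n\,(d-\Delta_b)$. As $n\to\infty$, uniformly in $d\in\mathbb R$,*
$$s(\ell_0-\eta,\ell_1-\eta)-o(1)\le s_n(d)\le s(\ell_0+\eta,\ell_1+\eta)+o(1).$$

The arbitrarily small shift $\eta$ accommodates degenerate cases in which $s$ has jumps. The theorems are proved in Secs. IV and V and evaluated for binary sources in Sec. VI.

## III. Preliminary Results

We use three standard facts.

*Property 1.* We have $d_{\rm TV}(P_1,P_2)=1-\sum_x\min\{P_1(x),P_2(x)\}$. Some kernel turns a sample of $P_1$ into a sample of $P_2$ and changes it with probability $d_{\rm TV}(P_1,P_2)$.

*Property 2.* Applying the same kernel to two laws does not increase their total variation.

*Property 3* [16, Ch. 2]. On $k$ letters there are at most $(n+1)^k$ types. A type class satisfies $(n+1)^{-k}e^{nH(\tau)}\le|\mathcal T_\tau|\le e^{nH(\tau)}$. Under any i.i.d. law its members have equal probability, at most $e^{-nH(\tau)}$. The analogous bounds hold for conditional types.

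Next we write $F_1$ as a convex function of suitable parameters. Let $\Omega$ be the compact set of triples $\omega=(z,p,q)$, where $p$ is a distribution on $\{x:(x,z)\in\mathcal S\}$ and $q$ is a distribution on $\mathcal Y$. Extend $D$ bilinearly to distributions, identifying letters with point masses, and put
$$\rho_\omega(x,y)=D(x,y)-D(x,q)-D(p,y)+D(p,q),\qquad v(p,q)=\mathbb E_{p\otimes q}\,\rho_\omega^2.$$

Let $\Theta$ be the convex set of $\theta=(\tau,\sigma,a,a')$ with real $a\le H_\tau(X|Z)$ and $a'\le H(\sigma)$. Let $\mathcal M(\theta)$ be the set of probability measures $\mu$ on $\Omega$ with
$$\int\mathbf 1\{z=z'\}\,p(x)\,d\mu=\tau(x,z')\quad\text{for all }(x,z')\in\mathcal S,$$
$$\int q\,d\mu=\sigma,\qquad\int H(p)\,d\mu\ge a,\qquad\int H(q)\,d\mu\ge a'.$$
This set is weakly compact. It is nonempty, since it contains the law of $(Z,\tau(\cdot|Z),\sigma)$ with $Z\sim\tau_Z$. Define
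$$\Lambda(\theta)=\min_{\mu\in\mathcal M(\theta)}\int D(p,q)\,d\mu.$$
The constraints are linear in $(\mu,\theta)$, so $\Lambda$ is convex.

By Carathéodory's theorem, any $\mu$ can be replaced by a measure with at most $|\mathcal S|+|\mathcal Y|+5$ atoms that preserves all these integrals and $\int v\,d\mu$. Identifying $\mu$ with the law of $(Z,P_{X|UZ},P_{Y|UZ})$ therefore gives $F_1(\tau,\sigma)=\Lambda(\theta(\tau,\sigma))$, where
$$\theta(\tau,\sigma)=\big(\tau,\ \sigma,\ H_\tau(X|Z)-R,\ H(\sigma)-H(\tau_Z)-R-R_0\big).\tag{3}$$
Put $\theta_0=\theta(P,Q)$. Then $V_\pm$ are the extremes of $\int v\,d\mu$ over the compact set of minimizers at $\theta_0$, so they are attained.

Since $R>0$, the point $\theta_0$ is in the relative interior of $\Theta$. We work in the affine hull of $\Theta$. By [17, Thms. 10.4 and 23.4], $\Lambda$ is Lipschitz near $\theta_0$, and its directional derivative $\Lambda'(\zeta)$ at $\theta_0$ is the largest slope in direction $\zeta$ of a supporting affine function. In finite dimension it follows that $\Lambda'$ is Lipschitz and
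$$\Lambda(\theta_0+\zeta)=\Lambda(\theta_0)+\Lambda'(\zeta)+o(|\zeta|).\tag{4}$$

The same description applies to $F_0$. In that case $q$ ranges over the point masses on $\mathcal X$, and the two constraints on $q$ are dropped.

**Lemma 1.** *Let $F_b^\delta$ denote $F_b$ with $R$ replaced by $R+\delta$, where $\delta\ge-R$.*

*(a) $|F_b^\delta-F_b|\le d_{\max}|\delta|/R$.*

*(b) The function $h_b$ exists and is Lipschitz, and $F_b(P+\xi,Q+\xi')=\Delta_b+h_b(\xi,\xi')+o(|\xi|+|\xi'|)$.*

*(c) There are $\epsilon_n\to0$ with the following property. Every $n$-plan can be coupled with a Gaussian plan having the same $B$, and conversely, so that*
$$\mathbb E\big|\sqrt n\,(F_B(T,S)-\Delta_B)-h_B(G,G')\big|\le\epsilon_n.$$

*Proof.* (a) The map $\delta\mapsto F_b^\delta$ is convex and nonincreasing, with values in $[0,d_{\max}]$. Hence no chord with an endpoint at $0$ is steeper than the chord over $[-R,0]$.

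(b) The map (3) is smooth near $(P,Q)$. Compose it with (4), or with the analogue of (4) for $F_0$.

(c) For every $\kappa>0$, the remainder in (b) at $\zeta=(\xi,\xi')$ has modulus at most $\kappa|\zeta|+c_\kappa|\zeta|^2$. Under any $n$-plan, $\zeta_n=\sqrt n(T-P,S-Q)$ satisfies $\mathbb E|\zeta_n|^2\le2$. Thus $\sqrt n(F_B(T,S)-\Delta_B)-h_B(\zeta_n)\to0$ in $L^1$, uniformly over plans.

By the central limit theorem and the same moment bound, the two components of $\zeta_n$ converge to $G$ and $G'$ in Wasserstein-1 distance. Attach the two optimal couplings to the given plan and use that $h_b$ is Lipschitz. This works in either direction. ∎

We also need two classical limit theorems.

**Lemma 2.** *(a) (Hoeffding [18].) Let $x^l,y^l$ have types $p,q$, with $l\ge2$. If $y^l$ is permuted uniformly at random, the permutation sum $\sum_iD(x_i,y_i)$ has mean $lD(p,q)$ and variance $\frac{l^2}{l-1}v(p,q)$. Along any sequence on which this variance tends to infinity, the standardized sum converges to $\mathcal N(0,1)$.*

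*(b) ([19, Cor. 3.1].) Consider an array of uniformly bounded martingale differences with $n$ terms in row $n$. If the average of the conditional variances tends in probability to a constant $v\ge0$, then the row sum divided by $\sqrt n$ converges to $\mathcal N(0,v)$.*

## IV. Achievability

We first code from one type class to another. The construction uses soft covering and the likelihood encoder [20]. As in [6], the side information helps to randomize the output. As in [4], a final coupling corrects the output law.

Let $\nu_n=2(n+1)^{|\mathcal X||\mathcal Z|+|\mathcal X|}$, which bounds the number of values of $(T,S,B)$. Put $N=\lfloor e^{nR}/\nu_n\rfloor$ and $\delta_n=c_0\log n/n$. In Lemma 3 and in the proof of Theorem 2.1, $c_0$ and all implied constants depend only on the alphabet sizes.

**Lemma 3.** *For a suitable $c_0$, the following holds whenever $n\ge2$ and $\delta_n\le R$. Let $\tau,\sigma$ be $n$-types, and let $(X^n,Z^n)$ be uniform on $\mathcal T_\tau$.*

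*(a) For every $\mu\in\mathcal M\big(\theta(\tau,\sigma)+(0,0,\delta_n,\delta_n)\big)$, there is a code with $N$ messages whose output is exactly uniform on $\mathcal T_\sigma$. The law of $nD(X^n,Y^n)$ is within total variation $2/n$ of that of a sum $\Sigma$ of $O(1)$ independent permutation sums, where*
$$\mathbb E\,\Sigma=n\int D\,d\mu+O(d_{\max}),\qquad\operatorname{Var}\Sigma=n\int v\,d\mu+O(d_{\max}^2).$$

*(b) Some code with $N$ messages has $D(X^n,Y^n)\le F_0^{-\delta_n}(\tau)+O(d_{\max}/n)$ with probability at least $1-1/n$.*

*Proof.* (a) We may assume that $\mu$ has $O(1)$ atoms $(z(u),p_u,q_u)$, with weights $\mu_u$.

*Rounding.* Round each $n\mu_up_u(x)$ up or down to an integer $n_{ux}$, keeping $\sum_{u:z(u)=z}n_{ux}=n\tau(x,z)$. Put $n_u=\sum_xn_{ux}$.

The array $(\lfloor n\mu_uq_u(y)\rfloor-|\mathcal X|)^+$ has row sums at most $n_u$, column sums at most $n\sigma(y)$, and total $n-O(1)$. Repeatedly add one unit where a deficient row meets a deficient column. This gives integers $n'_{uy}=n\mu_uq_u(y)+O(1)$ with row sums $n_u$ and column sums $n\sigma(y)$.

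For $n_u>0$, let $\bar p_u=n_{u\cdot}/n_u$ and $\bar q_u=n'_{u\cdot}/n_u$. Then
$$n_u-n\mu_u=O(1),\qquad n_u(\bar p_u-p_u)=O(1),\qquad n_u(\bar q_u-q_u)=O(1).\tag{5}$$
For $u^n$ with composition $(n_u)$, let $A(u^n)$ be the set of $x^n$ with joint counts $n_{ux}$. Let $A'(u^n)$ be the set of $y^n$ with joint counts $n'_{uy}$. By (5), rounding changes each term $n\mu_uH(p_u)$ or $n\mu_uH(q_u)$ by $O(\log n)$. Property 3 gives
$$|A|\ge n^{-O(1)}e^{n\int H(p)d\mu},\qquad|A'|\ge n^{-O(1)}e^{n\int H(q)d\mu}.\tag{6}$$

*Codebook.* For each $(z^n,m,k)\in\mathcal T_{\tau_Z}\times[N]\times\mathcal K$, independently draw $u^n(z^n,m,k)$ uniformly among the words of composition $(n_u)$ with $z(u_i)=z_i$ for all $i$.

Define an idealized law $\bar P$ as follows. The triple $(Z^n,M,K)$ is uniform. Given this triple, $X^n$ and $Y^n$ are independent and uniform on the sets $A$ and $A'$ of its codeword.

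*Encoder.* Use $\bar P_{M|X^nZ^nK}$, with an arbitrary message where it is undefined.

*Decoder.* Draw a word from $\bar P_{Y^n|Z^nMK}$. Then apply the kernel of Property 1 that turns the law of this word into the uniform law on $\mathcal T_\sigma$.

*Analysis.* By permutation symmetry, the codebook averages of $\bar P_{X^nZ^nK}$ and $\bar P_{Y^n}$ are uniform on $\mathcal T_\tau\times\mathcal K$ and $\mathcal T_\sigma$. Each point mass of these two laws is a constant times a sum of independent indicators. The means of the sums are, respectively,
$$\chi_1=\frac{|\mathcal T_{\tau_Z}|\,N\,|A|}{|\mathcal T_\tau|},\qquad\chi_2=\frac{|\mathcal T_{\tau_Z}|\,N\,|\mathcal K|\,|A'|}{|\mathcal T_\sigma|}.$$
For large $c_0$ we have $e^{nR}\ge n^{c_0}\ge\nu_n$, so $N\ge e^{nR}/(2\nu_n)$. By (3) and (6), both means are then at least $n^{c_0-O(1)}\ge n^2$.

The variance of a sum of independent indicators is at most its mean. Hence the two marginals have expected total variation at most $\frac12\chi_j^{-1/2}\le\frac1{2n}$ from uniform. Fix a codebook for which the two distances sum to at most $1/n$.

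By Property 2, the true joint law before correction is within $1/n$ of $\bar P$. The correction changes the output with probability at most $1/n$. Under $\bar P$, given the codeword, the positions carrying each letter $u$ contribute an independent permutation sum of length $n_u$ with types $\bar p_u,\bar q_u$. The mean and variance now follow from Lemma 2(a) and (5), because $D$ and $v$ are Lipschitz in $(p,q)$.

(b) Take a minimizing $\mu$ for $F_0^{-\delta_n}(\tau)$, so that each $q_u$ is a point mass at some $y(u)$. Use the same $n_{ux}$, codebook, and encoder, and output $y(u_i)$ without correction. Only $\chi_1$ is needed. Under $\bar P$, the distortion is a constant equal to $\int D\,d\mu+O(d_{\max}/n)$. ∎

We now combine these codes. Fix an $n$-plan. The encoder computes the source type $T$, draws $(S,B)$ privately from its conditional law given $T$, and sends $(T,S,B)$ as a header. It then uses a code from Lemma 3(a) if $B=1$, and from Lemma 3(b) if $B=0$. At most $\nu_nN\le e^{nR}$ messages are needed.

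Given the header, the source is uniform on its type class and $K$ is still independent and uniform. If $y^n$ has type $\sigma$, then
$$\Pr\{Y^n=y^n,B=1\}=\frac{\Pr\{S=\sigma,B=1\}}{|\mathcal T_\sigma|}\le Q^n(y^n).$$
The left side has total mass $1-\Pi$, so the code is admissible by Property 1.

*Proof of the upper bound in Theorem 2.1.* If $\delta_n>R$, the claim is trivial for $c\ge c_0$, since both quantities lie in $[0,d_{\max}]$. Otherwise use a minimizing $\mu$ for each pair of types. By Lemmas 3 and 1(a), the expected distortion is at most
$$\mathbb E F_B(T,S)+d_{\max}\delta_n/R+O(d_{\max}/n).\qquad∎$$

*Proof of the lower bound in Theorem 2.3.* Fix $c_1>0$, and call a pair of types *central* if it is within Euclidean distance $c_1/\sqrt n$ of $(P,Q)$. Under any plan, $(T,S)$ is central with probability at least $1-2/c_1^2$.

Fix $V\in\{V_-,V_+\}$ and a minimizer $\mu^V$ at $\theta_0$ with $\int v\,d\mu^V=V$. For a sequence of central pairs, put
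$$\zeta_n=\theta(\tau_n,\sigma_n)+(0,0,\delta_n,\delta_n)-\theta_0=O(n^{-1/2}),\qquad\kappa_n=n^{-1/4}.$$
For large $n$, the point $\theta_0+\zeta_n/\kappa_n$ lies in $\Theta$. Let $\tilde\mu_n$ be a minimizer there. Then
$$\mu_n=(1-\kappa_n)\mu^V+\kappa_n\tilde\mu_n\in\mathcal M(\theta_0+\zeta_n),\qquad\int v\,d\mu_n\to V.$$
By (4), the positive homogeneity of $\Lambda'$, and Lemma 1(a),
$$\int D\,d\mu_n=\Lambda(\theta_0)+\Lambda'(\zeta_n)+o(n^{-1/2})=F_1(\tau_n,\sigma_n)+o(n^{-1/2}).$$
Thus either extreme variance is available at no second-order cost in the mean.

Apply Lemma 3(a) to $\mu_n$. Every subsequence has a further subsequence on which the variance of each permutation sum, divided by $n$, converges. The centered sums with limit zero are negligible on the $\sqrt n$ scale, and Lemma 2(a) applies to the others. Hence
$$\sqrt n\,\big(D(X^n,Y^n)-F_1(\tau_n,\sigma_n)\big)\Rightarrow\mathcal N(0,V).$$
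The sequence of pairs was arbitrary, so this convergence is uniform over central pairs in the Lévy metric.

For each central header with $B=1$, choose the $V$ that maximizes $\Phi_V\big(\sqrt n(d-F_1(\tau,\sigma))-\eta/2\big)$. For other headers with $B=1$, use any code from Lemma 3(a). For $B=0$, use Lemmas 3(b) and 1(a). Uniformly in $d$ and in the plan,
$$s_n(d)\ge\mathbb E\,\Psi_B\big(\sqrt n(d-F_B(T,S))-\eta/2\big)-2/c_1^2-o(1).$$
By Lemma 1(c), Markov's inequality, and the monotonicity of $\Psi_b$, the supremum of this expectation over plans is at least $s(\ell_0-\eta,\ell_1-\eta)-o(1)$. Let $c_1\to\infty$. ∎

## V. Converse

We extract a plan from an arbitrary admissible code and condition on its value. Converses by conditioning appear in [21], [22], and second-order converses by reduction to type classes in [10], [23].

Let $W=(M,K,Z^n)$, and let $T$ be the source type. Draw $B$ from $Y^n$ alone, with
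$$\Pr\{B=1\mid Y^n=y^n\}=\kappa\min\{1,Q^n(y^n)/P_{Y^n}(y^n)\}.$$
By Property 1, some $\kappa\in[0,1]$ gives $\Pr\{B=1\}=1-\Pi$. Moreover,
$$\Pr\{Y^n=y^n,B=1\}\le Q^n(y^n).\tag{7}$$
On $\{B=1\}$, let $S$ be the type of $Y^n$. By (7), we can draw $S$ on $\{B=0\}$ so that $(T,S,B)$ is an $n$-plan.

*A bound for $B=0$.* Condition on $Z^n$, $K$, and the decoder's private randomness. The output then lies in a list of at most $e^{nR}$ words, while $X^n\sim\prod_iP(\cdot|Z_i)$.

For a fixed word, Property 3 shows that each joint type has probability at most $e^{-n\hat I}$, where $\hat I$ is its value of $I(X;Y|Z)$. So the joint type of $(X^n,Y^n,Z^n)$ has $\hat I>R+\delta$ with probability at most $(n+1)^{|\mathcal X|^2|\mathcal Z|}e^{-n\delta}$. Otherwise it is feasible for $F_0^\delta(T)$. For a suitable $\delta'_n=O(\log n/n)$, Lemma 1(a) gives
$$\Pr\{D(X^n,Y^n)<F_0(T)-d_{\max}\delta'_n/R\}\le1/n.\tag{8}$$

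*Bounds for $B=1$.* Suppose that $\{T=\tau,S=\sigma,B=1\}$ has probability $\pi>0$, and let $\tilde P$ be the law conditioned on it. Given $W$, the variables $X^n$ and $(Y^n,B)$ are independent, and the event imposes one condition on each. Hence $X^n\perp Y^n\mid W$ under $\tilde P$ as well.

Under $\tilde P$, the variable $W$ takes at most $|\mathcal K|e^{n(R+H(\tau_Z))}$ values. Property 3 and (7) give
$$\tilde P(w,x^n)\le\frac{e^{-nH(\tau)}}{|\mathcal K|\pi},\qquad\tilde P(w,y^n)\le\frac{e^{-nH(\sigma)}}{\pi}.$$
With $a,a'$ the last two coordinates of (3), we obtain
$$\sum_w\max_{x^n}\tilde P(w,x^n)\le\frac{e^{-na}}\pi,\qquad\sum_w\max_{y^n}\tilde P(w,y^n)\le\frac{e^{-na'}}\pi.\tag{9}$$
The left sides bound the $\tilde P$-means of $\tilde P(X^n|W)$ and $\tilde P(Y^n|W)$ from above.

*Proof of the lower bound in Theorem 2.1.* Put $\delta=\frac1n\log\frac1\pi$. By (9) and Jensen's inequality, under $\tilde P$,
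$$H(X^n|W)\ge n(a-\delta),\qquad H(Y^n|W)\ge n(a'-\delta).$$
Let $J$ be independent and uniform on $[n]$, and put $U=(W,J)$. Then $(X_J,Z_J)\sim\tau$, $Y_J\sim\sigma$, and $X_J\perp Y_J\mid U$, while $Z_J$ is a function of $U$. Subadditivity gives $H(X_J|U)\ge a-\delta$ and $H(Y_J|U)\ge a'-\delta$. Therefore
$$\mathbb E_{\tilde P}D(X^n,Y^n)\ge F_1^\delta(\tau,\sigma)\ge F_1(\tau,\sigma)-\frac{d_{\max}}{nR}\log\frac1\pi.$$
Multiply by $\pi$ and sum over $(\tau,\sigma)$, using $\sum\pi\log\frac1\pi\le\log\nu_n$. On $\{B=0\}$, use (8). This gives
$$\mathbb ED(X^n,Y^n)\ge\mathbb EF_B(T,S)-d_{\max}\Big(\frac{\log\nu_n}{nR}+\frac{\delta_n'}R+\frac1n\Big).\qquad∎$$

*Proof of Theorem 2.2.* The expansion follows from Theorem 2.1 and Lemma 1(c). In the linear case, $\mathbb EG=0$ gives
$$\mathbb E\,h_B(G,G')=\mathbb E[B\langle\alpha_1-\alpha_0,G\rangle]+\mathbb E[B\langle\alpha',G'\rangle].$$
The two inner products are centered normal variables with the variances in (1). For a standard normal $\mathsf N$, we have $\mathbb E[B\mathsf N]\ge-\varphi(\Phi^{-1}(\Pi))$, with equality when $B$ indicates the lower tail of mass $1-\Pi$. Both terms attain their bounds when the inner products are nonnegative multiples of the same $\mathsf N$. ∎

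For excess distortion we need a bound on the distribution of the distortion under $\tilde P$.

**Lemma 4.** *Take any sequence of admissible codes and central pairs $(\tau_n,\sigma_n)$ with $\pi\ge1/(n\nu_n)$. For $t\in\mathbb R$, let*
$$\mathcal E_n=\{D(X^n,Y^n)\le F_1(\tau_n,\sigma_n)+t/\sqrt n\}.$$
*Then $\limsup_n\tilde P(\mathcal E_n)\le\Psi_1(t)$.*

Steps 2 and 3 below follow the pattern of Cao's posterior converse [15], which separates a type term, a nonnegative duality gap, and a negligible residual. Switching between extreme variances appears there and in [24]. Step 1 replaces the memoryless channel used in [15]: it reveals a few posteriors of each sequence, which nearly fixes the variance while preserving conditional independence.

*Proof.* All probabilities refer to $\tilde P$. Write $\theta_n=\theta(\tau_n,\sigma_n)=(\tau_n,\sigma_n,a_n,a_n')$. Pass to a subsequence that attains the limit superior and on which $\sqrt n(\theta_n-\theta_0)$ converges to some $\zeta$. Define
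$$p_i=\tilde P(X_i=\cdot\mid W,X^{i-1}),\qquad q_i=\tilde P(Y_i=\cdot\mid W,Y^{i-1}),\qquad\hat V=\frac1n\sum_iv(p_i,q_i).$$

*Step 1: Revealing the variance.* Let $n_0=\lceil n^{1/4}\rceil$. By random sampling, there is a fixed list of $n_0$ indices on which the average of $v(p_i,q_i)$ approximates $\hat V$ with $L^1$ error $O(n_0^{-1/2})$. Let $C$ list the vectors $p_i$ at these indices, with entries rounded to multiples of $1/n$. Define $C'$ from the $q_i$ in the same way.

The pair $(C,C')$ takes $e^{O(n_0\log n)}$ values. Since $C$ is a function of $(W,X^n)$ and $C'$ is a function of $(W,Y^n)$, the two sequences remain independent given $W^+=(W,C,C')$.

Define $p_i^+,q_i^+,\hat V^+$ using $W^+$ in place of $W$. The chain rule gives
$$\sum_i\mathbb E\,\mathrm{KL}(p_i^+\|p_i)=I(X^n;C,C'|W)=O(n_0\log n),$$
and likewise for $q_i$. By Pinsker's inequality and the Lipschitz property of $v$, we get $\mathbb E|\hat V^+-\hat V|\to0$. So $\hat V^+$ is approximated in $L^1$ by a function of $W^+$, and hence by its conditional mean given $W^+$.

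From now on we use $W^+$ and drop the superscript. With $\bar V=\mathbb E[\hat V|W]$, we have shown that
$$\mathbb E|\hat V-\bar V|\to0.\tag{10}$$
Enlarging $W$ multiplies the sums in (9) by at most $e^{O(n_0\log n)}$. By Markov's inequality, with probability tending to one,
$$-\sum_i\log p_i(X_i)\ge na_n-n^{1/3},\qquad-\sum_i\log q_i(Y_i)\ge na_n'-n^{1/3}.\tag{11}$$
Let $\mathcal F_i$ be generated by $(W,X^i,Y^i)$. The point $\omega_i=(Z_i,p_i,q_i)\in\Omega$ is $\mathcal F_{i-1}$-measurable. Given $\mathcal F_{i-1}$, the pair $(X_i,Y_i)$ has law $p_i\otimes q_i$.

*Step 2: Isolating the fluctuation.* Choose an affine function
$$\mathcal A(\theta)=\langle f,\tau\rangle+\langle g,\sigma\rangle+\lambda a+\lambda'a'$$
that supports $\Lambda$ at $\theta_0$ and has slope $\Lambda'(\zeta)$ in direction $\zeta$. The constant term is absorbed in $f$. Monotonicity of $\Lambda$ gives $\lambda,\lambda'\ge0$. By (4), $\mathcal A(\theta_n)=F_1(\tau_n,\sigma_n)+o(n^{-1/2})$.

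For $\omega=(z,p,q)$, define on the support of $p\otimes q$
$$j_\omega(x,y)=D(x,y)+\lambda\log p(x)+\lambda'\log q(y)-f(x,z)-g(y).$$
Let $\gamma(\omega)$ be its mean under $p\otimes q$. The point mass at $\omega$ is feasible for $\theta_\omega=(p\otimes\mathbf 1_z,q,H(p),H(q))$. Hence
$$\gamma(\omega)=D(p,q)-\mathcal A(\theta_\omega)\ge\Lambda(\theta_\omega)-\mathcal A(\theta_\omega)\ge0.$$
We have $j_\omega=\gamma(\omega)+\rho_\omega+r_\omega$, where $r_\omega$ is the sum of the centered versions of
$$D(x,q)+\lambda\log p(x)-f(x,z)\qquad\text{and}\qquad D(p,y)+\lambda'\log q(y)-g(y).\tag{12}$$

If $\gamma(\omega)=0$, then $\omega$ minimizes $\gamma$. Differentiating within the supports of $p$ and $q$ shows that both functions in (12) are constant on those supports, so $r_\omega=0$. Both $\gamma$ and $\mathbb E_{p\otimes q}r_\omega^2$ are continuous on $\Omega$, because $u\log u$ and $u\log^2u$ are continuous at zero. By compactness, for each $\kappa>0$ there is $c_\kappa$ with
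$$\mathbb E_{p\otimes q}r_\omega^2\le\kappa+c_\kappa\gamma(\omega)\qquad\text{on }\Omega.\tag{13}$$

Write $\gamma_i,\rho_i,r_i$ for these quantities at $(\omega_i,X_i,Y_i)$. Sum $j_{\omega_i}(X_i,Y_i)$ over $i$, and use (11) and the fact that both types are fixed. On $\mathcal E_n$, outside an event of vanishing probability,
$$\sum_i\gamma_i+\sum_i\rho_i+\sum_ir_i\le t\sqrt n+o(\sqrt n).\tag{14}$$
The last two sums are martingales with variance $O(n)$. So on $\mathcal E_n$ we also have $\sum_i\gamma_i\le n^{2/3}$, except with vanishing probability. In that case $\sum_ir_i$ equals
$$\sum_ir_i\,\mathbf 1\{\gamma_1+\dots+\gamma_i\le n^{2/3}\}.$$
The indicators are predictable, so by (13) this sum has second moment at most $\kappa n+c_\kappa n^{2/3}$. Since $\kappa$ is arbitrary, it is $o(\sqrt n)$ in probability. As $\gamma_i\ge0$, (14) yields, for every $t'>t$,
$$\tilde P\Big(\mathcal E_n\cap\Big\{\sum_i\rho_i>t'\sqrt n\Big\}\Big)\to0.\tag{15}$$

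*Step 3: Locating the variance.* Let $\hat\mu$ be the empirical measure of $\omega_1,\dots,\omega_n$, so that $\hat V=\int v\,d\hat\mu$. Consider the letter indicators, $\log p_i(X_i)$, $\log q_i(Y_i)$, and $D(X_i,Y_i)$. All have bounded conditional variance. By Chebyshev's inequality for martingales, the average of each differs from the average of its conditional means by $o(1)$ in probability.

Together with (11), this shows that $\hat\mu$ meets the constraints of $\mathcal M(\theta_0)$ up to errors that vanish in probability. On $\mathcal E_n$, it also has $\int D\,d\hat\mu\le\Delta_1$ up to such an error. By weak compactness, any sequence of measures with these errors tending to zero accumulates only at minimizers for $\theta_0$.

For $\kappa>0$, let $I_\kappa=[V_--\kappa,V_++\kappa]\cap[0,\infty)$. Using (10), we conclude that
$$\tilde P(\mathcal E_n\cap\{\bar V\notin I_\kappa\})\to0.\tag{16}$$

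*Step 4: The Gaussian limit.* Let $\epsilon'_n=\mathbb E|\hat V-\bar V|$. Call $w$ *good* if $\bar V(w)\in I_\kappa$ and $\mathbb E[\,|\hat V-\bar V|\mid W=w]\le\sqrt{\epsilon'_n}$. By (10) and (16), $W$ is good on $\mathcal E_n$ except with vanishing probability.

Any sequence of good values has a subsequence on which $\bar V(w_n)\to V\in I_\kappa$. Given $W=w_n$, the $\rho_i$ are bounded martingale differences whose average conditional variance $\hat V$ tends to $V$ in probability. Lemma 2(b) gives $n^{-1/2}\sum_i\rho_i\Rightarrow\mathcal N(0,V)$. With (15), it follows that
$$\limsup_n\tilde P(\mathcal E_n)\le\sup_{V\in I_\kappa}\Phi_V(t').$$
For $t'\ne0$, the function $V\mapsto\Phi_V(t')$ is continuous and monotone on $[0,\infty)$. Letting $\kappa\downarrow0$ gives the bound $\Psi_1(t')$. Finally let $t'\downarrow t$ and use right continuity. ∎

*Proof of the upper bound in Theorem 2.3.* Lemma 4 implies
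$$\tilde P(\mathcal E_n)\le\Psi_1(t+\eta/2)+o(1),$$
uniformly over $t$, codes, and central pairs with $\pi\ge1/(n\nu_n)$. Indeed, a violating sequence would have a subsequence with $t_n\to t\in[-\infty,\infty]$. For finite $t$, this contradicts Lemma 4 at $t+\eta/4$. For $t=-\infty$, it contradicts Lemma 4 at a sufficiently negative threshold. For $t=+\infty$, the bound tends to one.

Pairs with smaller $\pi$ have total probability at most $1/n$. Noncentral pairs have probability at most $2/c_1^2$. Using (8) on $\{B=0\}$, we get
$$\Pr\{D(X^n,Y^n)\le d\}\le\mathbb E\,\Psi_B\big(\sqrt n(d-F_B(T,S))+\eta/2\big)+2/c_1^2+o(1).$$
By Lemma 1(c) and Markov's inequality, the expectation is at most $s(\ell_0+\eta,\ell_1+\eta)+o(1)$. Let $c_1\to\infty$. ∎

## VI. Binary Sources and Unconstrained Perception

Let $X$ be binary with Hamming distortion, and let $H_2$ be the binary entropy function. Suppose that $\beta,\beta'\in(0,\frac12)$ solve
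$$H_2(\beta)=H(X|Z)-R,\qquad H_2(\beta')=H(X)-H(Z)-R-R_0,$$
and that $\beta<P(1|z)<1-\beta$ for all $z$. Assume also one of the following:

- (i) $X$ is uniform.
- (ii) $Z$ is constant and $R_0=0$, so that $\beta'=\beta$.

Put $\tilde p=1-2p(1)$ and $\tilde q=1-2q(1)$. Then
$$D(p,q)=\frac{1-\tilde p\tilde q}2,\qquad v(p,q)=\frac{(1-\tilde p^2)(1-\tilde q^2)}4,\qquad H(p)=\log2-\sum_{k\ge1}\frac{\tilde p^{2k}}{2k(2k-1)}.$$
The entropy is strictly concave and decreasing in $\tilde p^2$. The inequalities of Jensen and Cauchy–Schwarz therefore give $\int\tilde p\tilde q\,d\mu\le(1-2\beta)(1-2\beta')$ on $\mathcal M(\theta_0)$. Equality holds exactly when $\mu$ is carried by $(\tilde p,\tilde q)=\pm(1-2\beta,1-2\beta')$.

For each $z$, positive weights on the two signs reproduce $P(\cdot|z)$. Under (i) or (ii), the resulting output marginal is $Q$. Hence
$$\Delta_1=\beta+\beta'-2\beta\beta',\qquad V_-=V_+=V=4\beta(1-\beta)\beta'(1-\beta').$$

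Every supporting function at $\theta_0$ has $\int\gamma\,d\mu=0$ for this $\mu$. So the functions in (12) are constant at each atom. Comparing the two signs, and then using $\gamma=0$ for each $z$, shows that $f$ and $g$ are constant and
$$\lambda=\frac{1-2\beta'}{\log\frac{1-\beta}\beta},\qquad\lambda'=\frac{1-2\beta}{\log\frac{1-\beta'}{\beta'}}.$$
The supporting function is thus unique, and $h_1$ is linear. Near $P$, Fano's inequality and the binary symmetric backward channel give $F_0(\tau)=H_2^{-1}(H_\tau(X|Z)-R)$. With $\lambda_0=1/\log\frac{1-\beta}\beta$, we obtain $\Delta_0=\beta$ and
$$\alpha_0=-\lambda_0\log P(x|z),\qquad\alpha_1=-\lambda\log P(x|z)+\lambda'\log P(z),\qquad\alpha'=-\lambda'\log Q(y).$$

In case (ii), Theorem 2.2 becomes
$$\Delta^*(n)=\beta+(1-\Pi)\beta(1-2\beta)-\lambda_0\,\varphi\big(\Phi^{-1}(\Pi)\big)\sqrt{\frac{\operatorname{Var}\log Q(X)}n}+o(n^{-1/2}).$$
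For a biased source and $0<\Pi<1$, optimal codes of large finite length therefore have *smaller* distortion than the asymptotic limit.

In case (i) with constant $Z$, we have $h_0=h_1=0$ and $\Delta_0<\Delta_1$. By Theorem 2.3, the least threshold attainable with excess probability $\epsilon\in(0,1-\Pi)$ is
$$\Delta_1+\sqrt{V/n}\;\Phi^{-1}\Big(1-\frac\epsilon{1-\Pi}\Big)+o(n^{-1/2}).$$
This source has zero dispersion in ordinary lossy coding [11], so the perceptual constraint creates the entire $n^{-1/2}$ term.

The same example shows that the component $\mathcal R^{(s)+}$ of the region in [2] needs correction. For a uniform bit, it admits distortions arbitrarily close to $\Delta_0$ at $R_0=0$ for every $\Pi$. This is excluded by (2) when $\Pi<1$, and already by [4], [5] when $\Pi=0$.

Finally, take $\Pi=1$ for the uniform bit with constant $Z$, so that perception is unconstrained. Here $F_0(\tau)\le\Delta_0$ for all $\tau$, whereas $\Delta^*(n)-\Delta_0$ is positive and of order $\log n/n$ [9]. The order of the error in Theorem 2.1 therefore cannot be improved in general.

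## VII. Conclusion

For finite memoryless sources and positive communication rate, the strong perceptual constraint reduces to a coupling of the source type, the output type, and a flag marking the blocks on which realism is given up. This reduction determines the expected distortion to within $O(\log n/n)$ and gives the second-order behavior under both distortion criteria. The exact coefficient of $\log n/n$ and the extension to continuous alphabets are not settled here.

## References

[1] Y. Blau and T. Michaeli, "Rethinking lossy compression: The rate-distortion-perception tradeoff," *Proc. ICML*, 2019.

[2] X. Niu, D. Gündüz, B. Bai, and W. Han, "Conditional rate-distortion-perception trade-off," arXiv:2305.09318, 2023.

[3] R. Matsumoto, "Introducing the perception-distortion tradeoff into the rate-distortion theory of general information sources," *IEICE Commun. Express*, vol. 7, 2018.

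[4] N. Saldi, T. Linder, and S. Yüksel, "Output constrained lossy source coding with limited common randomness," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[5] A. B. Wagner, "The rate-distortion-perception tradeoff: The role of common randomness," arXiv:2202.04147, 2022.

[6] Y. Hamdi, A. B. Wagner, and D. Gündüz, "Rate-distortion-perception trade-off with strong realism constraints: Role of side information and common randomness," arXiv:2507.14825, 2025.

[7] J. Chen, L. Yu, J. Wang, W. Shi, Y. Ge, and W. Tong, "On the rate-distortion-perception function," *IEEE J. Sel. Areas Inf. Theory*, vol. 3, 2022.

[8] X. Qu, J. Chen, L. Yu, and X. Xu, "Rate-distortion-perception theory for the quadratic Wasserstein space," *IEEE Trans. Inf. Theory*, vol. 71, 2025.

[9] Z. Zhang, E.-H. Yang, and V. K. Wei, "The redundancy of source coding with a fidelity criterion, Part one: Known statistics," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

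[10] A. Ingber and Y. Kochman, "The dispersion of lossy source coding," *Proc. Data Compression Conf.*, 2011.

[11] V. Kostina and S. Verdú, "Fixed-length lossy compression in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[12] S.-Q. Le, V. Y. F. Tan, and M. Motani, "Second-order coding rates for conditional rate-distortion," arXiv preprint, 2014.

[13] X. Li and C. T. Li, "New second-order achievability bounds for coding with side information via type deviation convergence," arXiv:2510.20241, 2025.

[14] L. Zhou, "Exact second-order asymptotics for the discrete Wyner–Ziv problem," arXiv:2610.11998, 2026.

[15] D. Cao, "Second-order image characterization with distortion and secrecy," arXiv:2610.09472, 2026.

[16] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge Univ. Press, 2011.

[17] R. T. Rockafellar, *Convex Analysis*. Princeton Univ. Press, 1970.

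[18] W. Hoeffding, "A combinatorial central limit theorem," *Ann. Math. Statist.*, vol. 22, 1951.

[19] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[20] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[21] W. Gu and M. Effros, "A strong converse for a collection of network source coding problems," *Proc. IEEE ISIT*, 2009.

[22] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[23] S. Watanabe, "Second-order region for Gray–Wyner network," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[24] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, 2010.
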